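\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Pg}{\mathsf{Pg}_{\mathit{cb}}^{GC}}
\newcommand{\newinfo}{\mathit{new\_info}}
\newcommand{\somenew}{\mathit{some\_new\_info}}
\newcommand{\send}{\mathit{send}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Part}{\mathcal{P}}

\begin{document}
\title{The Message Complexity of a Counterfactual Program\\
for Asynchronous Global Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a network of $n$ agents, with set of links $E$, in which every
agent must learn the value of some function of the whole network. Halpern
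and Petride proposed a counterfactual program for this problem, in which a
message is sent only if its recipient might otherwise never learn either
its content or the function value. We ask when this program has a (de
facto) implementation, and how many messages it costs to insist on one. We
work in asynchronous systems with reliable non-FIFO links and
full-information messages, and let counterfactuals range over all the runs
that can follow the omission of a message. If no two agents are locally
the same, then an implementation always exists. Moreover, every
\emph{monotone} protocol for the function is matched, on each network, by
an implementation that sends at most $|E|$ more messages, and this
additive term is tight up to a factor of 2. We obtain implementations that
send $O(|E|+n\log n)$ messages on bidirectional networks and $O(n|E|)$ on
directed networks. For leader election, the first bound is optimal among
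all deterministic protocols, and so is the second when degrees are at
most~2. The construction is not effective; in some contexts no
implementation is computable. If agents may be locally the same, the
program can fail to have an implementation even on three-agent networks,
and deciding whether it has one is NP-hard.
\end{abstract}

\section{Introduction}

Consider a network $N$ of agents, each of which initially sees only its
own input and its own outgoing links, and a function $f$ whose value
$f(N)$ they all want to know. Electing a leader and finding a minimum
spanning tree are problems of this kind. Halpern and Petride [2007] (HP
from now on) gave one high-level program, $\Pg$, for all such problems.
Informally, it says:
\begin{quote}
When you learn something new, pass it on to each neighbor, unless you
believe that, were you not to do so, that neighbor would eventually learn
it, or learn $f(N)$, anyway.
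\end{quote}
The test in this program concerns what other agents will do, and what they
do is governed by the same test. A protocol therefore implements the
program only if it solves a fixed-point equation. Fagin, Halpern, Moses,
and Vardi [1995, 1997] showed that, for knowledge-based programs, such an
equation may have no solution or many. Their sufficient condition for a
unique solution asks, roughly, that the system be synchronous and that
tests not refer to the future. Halpern and Moses [2004] introduced
counterfactual tests to repair a program that does refer to the future,
but counterfactuals do not by themselves guarantee a solution.

HP prove that every de facto implementation of $\Pg$ computes $f$,
provided that $f$ can be computed. They also describe four
implementations, all for leader election. Three are hand-adjusted versions
of protocols for rings [Le Lann 1977; Chang and Roberts 1979; Peterson
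1982], and the fourth is flooding with a known bound on the diameter. This
does not tell us whether the correctness theorem has anything to apply to
in other contexts. Nor does it tell us whether the program achieves its
purpose, which is to save messages. There is reason for doubt, since the
program forbids much of what efficient protocols do. Its messages carry no
control information. An agent cannot speak unless it has learned something
about the network, and it cannot ask a question of a neighbor that it
knows to be better informed. So we ask: \emph{what does it cost to insist
on implementing $\Pg$?}

We study this question in asynchronous systems with reliable non-FIFO
links, where a message carries all that its sender has heard about the
network. For counterfactuals we use the closeness relation that HP single
out as the most obvious one. Section~\ref{sec:model} makes these
assumptions precise; they are in force throughout. Let $n$ be the number
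of agents and $|E|$ the number of directed links. Suppose that it is
common knowledge that no two agents are locally the same, as happens when
they have distinct identifiers. Then, whatever $f$ is, and whatever else
is commonly known, the following hold.
\begin{itemize}
\item The program has an implementation, and indeed one that sends at most
$(n+1)|E|$ messages (Theorem~\ref{thm:exist}).
\item For every \emph{monotone} protocol $Q$ with which some agent finds
$f(N)$, there is an implementation that, on each network, sends at most
$|E|$ more messages than $Q$ (Theorem~\ref{thm:transfer}). A protocol is
monotone if it acts only on which messages have arrived, never on their
order or their absence. Its messages may be arbitrary. On unidirectional
rings, the monotonicity assumption can be dropped
(Corollary~\ref{cor:ring}).
\item If the networks are bidirectional, then some implementation sends
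$O(|E|+n\log n)$ messages (Theorem~\ref{thm:bi}).
\end{itemize}
The second result applies to all three of the ring protocols that HP
consider, and replaces the case analysis needed for each of them by one
general argument.

We also show that these results cannot be much improved. For leader
election, no deterministic protocol can beat the third bound, or the first
on networks of degree at most 2, by more than a constant factor
(Theorem~\ref{thm:lower}). The additive term cannot be avoided: in one
context two messages suffice, but every implementation sends at least
$|E|/2$ (Proposition~\ref{pro:additive}). Our implementations are obtained
nonconstructively, and in some contexts no implementation is computable
(Proposition~\ref{pro:halt}). Finally, if two agents may be locally the
same, there may be no implementation even though $f$ is easy to compute,
and deciding whether there is one is NP-hard (Theorem~\ref{thm:anon}).

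The main idea is that asynchrony helps. Suppose that we delete a message
whose recipient will learn its content anyway. This could derail the rest
of a protocol. But a deleted message looks just like a very late one, and
a message that arrives after everything else, bringing no news, prompts
nobody to act. So if the protocol fails without the message, it already
failed with it.

Several of our tools come from earlier work. That knowledge in
asynchronous systems travels only along chains of messages is due to
Chandy and Misra [1986], and the adversary in our lower bound for directed
networks is modeled on theirs for termination detection. Monotone
protocols go back to Kahn [1974] and are central to declarative networking
[Ameloot, Neven, and Van den Bussche 2013]. For ordinary protocols, the
bounds $O(|E|+n\log n)$ and $O(n|E|)$ are achieved, with short messages,
by Gallager, Humblet, and Spira [1983] and by Afek and Gafni [1994], and
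we borrow from both algorithms. What is new here is that these bounds can
be met by a protocol in which every message passes the counterfactual
test.

Section~\ref{sec:model} reviews the program. Section~\ref{sec:exist} deals
with the existence of implementations, and Section~\ref{sec:overhead} with
their cost. Section~\ref{sec:election} applies the results to leader
election; the two proofs for that section are in the appendix.

\section{The counterfactual program}\label{sec:model}

\subsection{Networks, runs, and protocols}

A \emph{network} is a finite, simple, strongly connected directed graph
with at least two nodes, called agents. Agents have inputs, links have
weights, and each agent gives distinct names to its neighbors. We regard
the names as part of the network, and identify isomorphic networks. An
agent's \emph{local information} consists of its input and the names and
weights of its outgoing links. As in HP, it does not include the number of
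incoming links. What is commonly known is described by a set $\N$ of
networks, and $f$ is a function on $\N$.

We say that $\N$ \emph{has identifiers} if no network in $\N$ has two
agents with the same local information. In that case we identify an agent
with its local information, so that one agent can belong to several
networks. We describe the link from $i$ to $j$ by the tuple $(i,p,j,q)$,
which lists the local information of both ends, $i$'s name $p$ for $j$,
and $j$'s name $q$ for $i$. Let $E(N)$ be the set of links of $N$.

Round $m$ of a run takes place between times $m-1$ and $m$. In each round,
every agent first sends the messages that its local state calls for. Then
the environment delivers an arbitrary set of the messages in transit. The
only constraint is that each message be delivered eventually, exactly
once. An agent's \emph{local state} is its local information followed by
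its sequence of \emph{events}. A send event records a nonempty set of
messages sent together, and a receive event records a nonempty set of
messages delivered together.\footnote{Agents have no clocks. The proofs of
Theorems~\ref{thm:prune}, \ref{thm:exist}, \ref{thm:transfer},
and~\ref{thm:bi} are unchanged if events are stamped with round numbers.}
We write $r_i(m)$ for $i$'s local state at time $m$ of run $r$.

The only actions in $\Pg$ have the form $\send_A(\newinfo)$, where $A$ is
a set of names of outgoing links. As HP do in their analysis of rings, we
take a message to convey everything that its sender has heard about the
network. Formally, each agent has a \emph{map}, a set of links that is
initially empty. The \emph{content} of a message sent over link $e$ is the
sender's map together with $e$. (Each end supplies its own half of the
description of $e$.) On delivery, the content is added to the recipient's
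map.

A \emph{protocol} is a function from local states to actions of this form.
An \emph{unrestricted protocol} is also deterministic, but may send
arbitrary messages. Either kind \emph{computes} $f$ if, in every run on a
network $N\in\N$, every agent eventually knows $f(N)$. Let $\cost(P,N)$ be
the supremum of the number of messages sent in a run of $P$ on $N$.

\subsection{Implementations}

With $\Pg$, an agent for which $\somenew$ holds performs
$\send_A(\newinfo)$, where $A$ is the set of names $p$ such that
\[
\neg B_I\bigl[\neg\mathit{do}(\send_p(\newinfo)) >
\Diamond\bigl(B_p(\mathit{content})\lor\exists v\,B_p(f=v)\bigr)\bigr].
\]
Here $B_I$ is the agent's own belief, $B_p$ is that of the neighbor it
calls $p$, and $>$ is the counterfactual conditional. The proposition
$\mathit{content}$ says that the network contains all the links in the
content of the message in question. In HP's semantics, the second disjunct
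says that the neighbor believes $f$ to have its actual value. The guard
$\somenew$ holds if the agent has not sent since it last got new
information about the network; its local information counts as new. It
will not matter whether ``new'' means absent from the map, or not implied
by the map and $\N$.

We now unwind HP's semantics for a given protocol $P$. Beliefs are defined
by ranking runs, with the runs of $P$ being exactly those of rank 0. We
use only two facts, both of which hold for every such ranking. In a local
state that occurs in a run of $P$, an agent believes exactly what is true
wherever that state occurs in a run of $P$. In any local state, it
believes at least what follows from its local information and $\N$.

For the counterfactual, let $r$ be a run of $P$, let $\ell=r_i(m)$, and
let $p$ name an outgoing link of $i$. If $P$ does not send to $p$ in
$\ell$, then the only \emph{closest run} for $(r,m,i,p)$ is $r$.
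Otherwise, the closest runs are all those that agree with $r$ through time
$m$ and in which everyone follows $P$, except that $i$ omits the message
to $p$ when it is in state $\ell$. (In HP's notation, we take
$\mathtt{closest}$ to equal $\mathtt{close}$.)

\begin{definition}\label{def:impl}
The message to $p$ is \emph{needed} in state $\ell$ if there are a run $r$
of $P$, a time $m$, an agent $i$ with $r_i(m)=\ell$, and a closest run for
$(r,m,i,p)$ in which, from time $m$ on, the recipient believes neither the
content of the message nor the actual value of $f$. Protocol $P$ is an
\emph{implementation} for $(\N,f)$ if, in every local state that occurs in
its runs, it sends exactly the needed messages if $\somenew$ holds, and
sends nothing otherwise.
\end{definition}

This is what HP call a de facto implementation of $\Pg$.

\section{Determining when the program can be implemented}\label{sec:exist}

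\subsection{Networks with identifiers}

In this subsection, $\N$ has identifiers. The \emph{view} in a local state
is what remains when the send events are erased. If $h$ is a view of agent
$i$, let $[h]$ be the set of networks in $\N$ that contain $i$ and all the
links in its map. This set can only shrink during a run. When $j$ receives
a message that $i$ sent over link $e$ with view $h$, the new view $g$ of
$j$ satisfies
\begin{equation}\label{eq:msg}
[g]\subseteq\{N\in[h] : e\in E(N)\}.
\end{equation}
In general, what an agent knows depends on the protocol. Our first lemma
says that what it knows about the network does not.

\begin{lemma}\label{lem:know}
Let $\ell$ be a local state, with view $h$, that occurs in a run of
protocol $P$. Then $\ell$ occurs in a run of $P$ on $N'$ iff $N'\in[h]$.
\end{lemma}

\begin{proof}
A map contains only actual links, which gives one direction. For the
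other, let $\ell=r_i(m)$ and $N'\in[h]$. Let $C$ be the least set of
(agent, time) pairs that contains $(i,m)$ and satisfies two conditions. If
$(j,t)\in C$ and $t>0$, then $(j,t-1)\in C$. If $(j,t)\in C$ and, in round
$t$ of $r$, agent $j$ receives a message that $k$ sent in round $t'+1$,
then $(k,t')\in C$. Call the messages in the second condition
\emph{relevant}.

Since messages carry entire maps, the link of every relevant message is in
$i$'s map at time $m$. So $N'$ contains these links and all the agents
that appear in $C$. Construct a run $r'$ of $P$ on $N'$ by delivering the
relevant messages in the same rounds as in $r$, and withholding all other
messages until after time $m$. By induction on $t$, each relevant message
due in round $t$ has indeed been sent, and $r'_j(t)=r_j(t)$ for all
$(j,t)\in C$. In particular, $r'_i(m)=\ell$.
\end{proof}

Call $h$ \emph{informed} if $f$ is constant on $[h]$. If $h$ is not an
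initial view, let $h^-$ be $h$ without its last event. Call $h$
\emph{fresh} if it is initial, or if $[h]\ne[h^-]$ and $h^-$ is not
informed. Thus an agent gets a fresh view each time that it learns
something, up to and including the time that it learns the value of $f$.

\begin{definition}
A \emph{plan} is a set $S$ of pairs $(h,p)$, where $h$ is a fresh view and
$p$ names an outgoing link of the agent with that view. The protocol $P_S$
sends to $\{p:(h,p)\in S\}$ in a state with view $h$ that does not end
with a send event, and sends nothing in other states. The plan is
\emph{correct} if, in every run of $P_S$, every agent eventually has an
informed view.
\end{definition}

We refer to runs of $P_S$ as runs of $S$. In such a run, an agent sends
only in the round just after it acquires a fresh view. Its successive
fresh views have strictly increasing maps, so only finitely many messages
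are sent. We shall use the following observation twice.

\begin{lemma}\label{lem:delay}
Let $S'\subseteq S$ be plans, let $r'$ be a run of $S'$, and let $T$ be a
time. There is a run of $S$ on the same network that, through round $T$,
has the same deliveries as $r'$ and sends every message that $r'$ sends.
In particular, $\cost(P_{S'},N)\le\cost(P_S,N)$ for all $N$.
\end{lemma}

\begin{proof}
Copy the deliveries of $r'$, and withhold the additional messages until
after time $T$. By induction on time, every agent has the same view in the
two runs, and so sends at least the messages that it sends in $r'$.
\end{proof}

\begin{theorem}\label{thm:prune}
If $\N$ has identifiers, then every correct plan $S_0$ contains a correct
plan $S$ such that $P_S$ is an implementation for $(\N,f)$. Moreover,
$\cost(P_S,N)\le\cost(P_{S_0},N)$ for all $N\in\N$.
\end{theorem}

\begin{proof}
We first show that the intersection $S_\infty$ of a nonempty chain of
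correct plans is correct. Only finitely many views occur in a given run of
$S_\infty$, so only finitely many pairs $(h,p)$ bear on it. Some member of
the chain agrees with $S_\infty$ on all these pairs. The run is then a run
of that member, so every agent becomes informed in it. By Zorn's lemma,
$S_0$ contains a minimal correct plan $S$. The bound on the cost follows
from Lemma~\ref{lem:delay}.

It remains to check Definition~\ref{def:impl}. Let $\ell$ be a state, with
view $h$, that occurs in a run of $S$. If $P_S$ does not send to $p$ in
$\ell$, then all the closest runs are runs of $S$. In each of them the
recipient becomes informed, so the message is not needed.

Now suppose that $P_S$ sends to $p$ in $\ell$. Then $(h,p)\in S$, the view
$h$ is fresh, and $\ell$ does not end with a send event, so $\somenew$
holds. We must show that the message is needed. By minimality,
$S'=S-\{(h,p)\}$ has a run $r'$ in which some agent $k$ never becomes
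informed. The view $h$ occurs in $r'$, since otherwise $r'$ would be a run
of $S$. Because $\N$ has identifiers, only one agent $i$ has this view in
$r'$. Let $m$ be the time at which $i$ acquires it. Through time $m$, the
run $r'$ agrees with a run $r$ of $S$. In runs of $S$, a state that does
not end with a send event is determined by its view, so $r_i(m)=\ell$. The
only departure from $P_S$ in $r'$ is that $i$ omits the message to $p$ in
state $\ell$. Hence $r'$ is a closest run for $(r,m,i,p)$.

Let $\mu$ be the omitted message and let $j\ne i$ be its recipient. Choose
$T>m$ such that nothing is sent or delivered in $r'$ in round $T$ or
later. Let $r''$ be the run of $S$ given by Lemma~\ref{lem:delay}. At time
$T$ of $r''$, the only message in transit is $\mu$, and nobody is about to
send. We may assume that $\mu$ is delivered in round $T+1$. Agent $j$ has
the same local states in $r'$ and $r''$ through time $T$, and its state in
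$r'$ never changes after that. So all of $j$'s states in $r'$ occur in a
run of $S$, and its beliefs about the network in $r'$ are given by
Lemma~\ref{lem:know}.

Suppose, by way of contradiction, that at some time in $r'$ agent $j$
believes the content of $\mu$ or the value of $f$. Let $g$ be $j$'s view
at time $T$, and let $g'$ be its view in $r''$ after it receives $\mu$.
Then either $[g']=[g]$ or $g$ is informed. In both cases $g'$ is not
fresh, so nothing more is ever sent in $r''$. If $k\neq j$, then $k$ has
the same final view in $r''$ as in $r'$. If $k=j$, then $g$ is not
informed, so $[g']=[g]$. Either way, $k$ never becomes informed in $r''$,
contradicting the correctness of $S$. Thus $\mu$ is needed.
\end{proof}

So it suffices to design correct plans, and we need no longer reason about
counterfactuals. Say that a plan \emph{announces} if it contains $(h,p)$
for every fresh informed view $h$ and every outgoing name $p$. An agent's
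first informed view is fresh, and its later views are not. Announcements
therefore account for at most $|E(N)|$ messages in a run on $N$. By
(\ref{eq:msg}) and strong connectivity, once one agent is informed, all
eventually are. Hence \emph{a plan that announces is correct if, in each
of its runs, some agent becomes informed}.

Our first plan sends each piece of news in just one direction: toward the
first link that may lead out of the part of the network known to be
strongly connected. A similar rule underlies traversal algorithms for
directed networks [Afek and Gafni 1994].

\begin{theorem}\label{thm:exist}
If $\N$ has identifiers, then for every $f$ there is an implementation $P$
for $(\N,f)$ such that $\cost(P,N)\le(n+1)|E(N)|$ for every $N\in\N$ with
$n$ agents.
\end{theorem}

\begin{proof}
For a view $h$ of agent $i$, let $G(h)$ be the graph formed by $i$ and the
links common to all the networks in $[h]$. Let $C(h)$ be the strongly
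connected component of $i$ in $G(h)$. An \emph{exit} of $h$ is a pair
$(k,p)$ such that $k\in C(h)$, $p$ names an outgoing link of $k$, and
$G(h)$ has no link $(k,p,j,q)$ with $j\in C(h)$. If $h$ has no exit then,
by strong connectivity, every network in $[h]$ equals $G(h)$, so $h$ is
informed.

Fix a total order on all pairs $(k,p)$. Let $S$ be the plan that announces
and that, for each fresh uninformed view $h$ of an agent $i$, sends one
message, chosen as follows. Let $(k,p)$ be the first exit of $h$. If
$k=i$, the message goes to $p$. Otherwise, it goes over the first link of
a shortest path from $i$ to $k$ in $G(h)$. In a run on $N$, a view whose
map is all of $E(N)$ has no exit. So an agent has at most $|E(N)|$ fresh
uninformed views, and $\cost(P_S,N)\le n|E(N)|+|E(N)|$.

Suppose that, in some run of $S$, nobody becomes informed. Let $h_i$ be
the last fresh view of agent $i$, and let $e_i$ be the link over which $i$
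then sends. The final view of $i$ allows the same networks as $h_i$. Since
one link $e_i$ leaves each agent, these links contain a cycle. By
(\ref{eq:msg}), all agents $i$ on the cycle have the same set $[h_i]$, and
hence the same graph $G(h_i)$, and this graph contains the cycle. So they
also have the same component and the same first exit $(k,p)$. If $k$ is on
the cycle, then $e_k$ is its link named $p$, so $(k,p)$ is not an exit. If
$k$ is not on the cycle, then the distance to $k$ decreases at every step
around the cycle. Both cases are impossible. Thus $S$ is correct, and
Theorem~\ref{thm:prune} applies.
\end{proof}

\subsection{Networks with shared names}

Identifiers let us pass from deleting a pair from a plan to a deviation by
one agent. Without them, that step fails, and so does the theorem. Suppose
that two identical agents know a bit, and that their common neighbor needs
to learn it. If both send the bit, then neither message is needed. If
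neither does, then both are. Since they are in the same state, there is no
third option.

More generally, let $H$ be a finite undirected graph with no isolated
vertices, in which loops are allowed. For each edge $\{s,t\}$ of $H$ and
each bit $x$, let $\N_H$ contain a bidirectional path of three agents with
inputs $(s,x)$, $?$, and $(t,x)$. All weights are equal, the ends use the
same name for the middle agent, and the middle agent always uses the same
two names. Let $f$ be $x$. Clearly $f$ can be computed with two messages.

\begin{theorem}\label{thm:anon}
There is an implementation for $(\N_H,f)$ iff $H$ has a set $U$ of
vertices such that, for every vertex $s$,
\begin{equation}\label{eq:kernel}
s\in U \quad\text{iff}\quad \text{no neighbor of $s$ is in $U$}.
\end{equation}
In particular, there is none if $H$ is a single loop, and it is NP-hard to
decide whether there is one.
\end{theorem}

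\begin{proof}
The ends always believe the actual value of $f$, so in an implementation
the middle agent never sends. An end thus never gets new information, and
can send only in its initial state. Consider any protocol that behaves in
this way, and let $U_x$ be the set of vertices $s$ such that an end with
input $(s,x)$ does not send. The middle agent's initial state occurs with
both bits, so in that state it believes neither the value of $f$ nor the
content of a message. After receiving a message it believes the actual
value. (Its state then occurs in a run of the protocol, even if the other
end has omitted a message, since that message could be late.) Hence the
message of an end with input $(s,x)$ is needed initially iff the other end
may be silent, that is, iff $s$ has a neighbor in $U_x$. The protocol is
therefore an implementation iff both $U_0$ and $U_1$ satisfy
(\ref{eq:kernel}).

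A set satisfying (\ref{eq:kernel}) is a kernel, and we adapt the reduction
of Chv\'atal [1973]. Given a CNF formula, let $H$ have an edge
$\{y,\neg y\}$ for each variable $y$. For each clause, add a vertex with a
loop and with edges to the literals of the clause. Then $U$ satisfies
(\ref{eq:kernel}) iff it contains no clause, exactly one literal of each
variable, and at least one literal of each clause. Such a set exists iff
the formula is satisfiable.
\end{proof}

When there is no such $U$, HP's correctness theorem for $\Pg$ holds only
vacuously.

\section{Bounding the message overhead}\label{sec:overhead}

We now compare implementations with protocols that are free to use tokens,
requests, and other control messages.

\begin{definition}
A \emph{monotone protocol} $Q$ is a set of rules of the following form: an
agent with given local information that has received messages
$x_1,\ldots,x_k$ from the neighbors it calls $q_1,\ldots,q_k$ (where
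$k\ge0$) sends $x$ to $p$, or outputs $v$. An agent sends a given message
to a given neighbor only once, however many rules call for it. Let $D(N)$
be the set of triples $(i,p,x)$ such that $i$ sends $x$ to $p$ on network
$N$. This is the least set closed under the rules, and so does not depend
on timing. We say that $Q$ \emph{finds} $f$ if, for every $N\in\N$, the
set $D(N)$ is finite, some agent gives an output, and every output is
$f(N)$.
\end{definition}

For example, suppose that each agent runs a deterministic sequential
program that receives only by waiting for the next message on a link of
its choice [Kahn 1974]. If we number the messages on each link, we get a
monotone protocol: the premises for each step are the numbered messages
read before that step. The protocols LCR, P1, and P2 considered by HP are
all of this kind.

A plan cannot send the messages of $Q$, but it does not have to. When $i$
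comes to know that $Q$ would have it send $x$ to $j$, it sends its map.
Then $j$ knows this too.

\begin{theorem}\label{thm:transfer}
If $\N$ has identifiers and $Q$ is a monotone protocol that finds $f$,
then there is an implementation $P$ for $(\N,f)$ such that, for all
$N\in\N$,
\[ \cost(P,N)\le\cost(Q,N)+|E(N)|. \]
\end{theorem}

\begin{proof}
For a view $h$ of agent $i$, let
\[ D(h)=\{(p,x) : (i,p,x)\in D(N')\text{ for all }N'\in[h]\}, \]
and read $D(h^-)$ as $\emptyset$ if $h$ is initial. Let $S$ be the plan
that announces and that contains $(h,p)$, for $h$ fresh and uninformed,
iff $(p,x)\in D(h)-D(h^-)$ for some $x$. During a run on $N$, the set
$D(h)$ of an agent $i$ only grows, and each of its members $(p,x)$
satisfies $(i,p,x)\in D(N)$. So $\cost(P_S,N)\le|D(N)|+|E(N)|$. By
Theorem~\ref{thm:prune}, it suffices to show that some agent becomes
informed in each run of $S$.

Suppose that this fails in a run on $N$. Let $K_i$ be the set of networks
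allowed by $i$'s final view. We claim that
\begin{quote}
if $(i,p,x)\in D(N)$ and $e=(i,p,j,q)\in E(N)$, then $(i,p,x)\in D(N')$
and $e\in E(N')$ for all $N'\in K_j$.
\end{quote}
The proof is by induction on the derivation of $(i,p,x)$ in $D(N)$.
Consider the last rule used. By the induction hypothesis, when $Q$ is run
on any network in $K_i$, agent $i$ receives all the premises of this rule,
from neighbors with the required names. Hence $(p,x)\in D(h)$ for $i$'s
final view $h$. Let $h_0$ be the first view of $i$ with
$(p,x)\in D(h_0)$. Either $h_0$ is initial or $[h_0]\ne[h_0^-]$. Since $i$
is never informed, $h_0$ is fresh and $(h_0,p)\in S$. So $i$ sends a
message over $e$ with view $h_0$, and the claim follows from
(\ref{eq:msg}).

When $Q$ is run on $N$, some agent $i$ outputs a value $v$. By the claim,
$i$ receives the premises of this output on every network in $K_i$. Since
all outputs are correct, $f$ equals $v$ throughout $K_i$. So $i$ is
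informed, a contradiction.
\end{proof}

\begin{corollary}\label{cor:ring}
Suppose that $\N$ has identifiers and consists of unidirectional rings.
For every unrestricted protocol $Q$ that computes $f$ with finite cost on
each network, there is an implementation that sends at most $\cost(Q,N)+n$
messages on each ring $N\in\N$ of size $n$.
\end{corollary}

\begin{proof}
Consider runs of $Q$ in which each link delivers its messages in order,
one at a time, and only when the recipient has nothing further to send. In
these runs, what an agent sends, and whether it knows the value of $f$,
depend only on its local information and the sequence of messages that it
has received. Number the messages as above, and let an agent output the
value when it knows it. This gives a monotone protocol that finds $f$ and
sends as many messages as $Q$ does in these runs. Now apply
Theorem~\ref{thm:transfer}.
\end{proof}

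The additive term in Theorem~\ref{thm:transfer} is the price of not being
able to ask questions.

\begin{proposition}\label{pro:additive}
There are a set $\N$ with identifiers and a function $f$ such that
\begin{itemize}
\item[(a)] a monotone protocol has every agent output $f(N)$, using at
most two messages on each $N\in\N$;
\item[(b)] every connected bidirectional graph with at least two nodes
underlies a network $N\in\N$ on which this protocol sends nothing, while
every run of every implementation has at least $|E(N)|/2$ messages.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\N$ consist of the bidirectional networks in which agents have
distinct identifiers, at most one agent has the symbol $?$ in its input,
and all the others have the same bit $x$. Let $f$ be $x$. For (a), the
agent with $?$ asks one neighbor, which replies.

For (b), let $N$ have no agent with $?$, and let $P$ be an implementation.
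In runs of $P$, an agent with $?$ never sends, since its neighbors always
believe the actual value. Suppose that, in a run on $N$, no message passes
in either direction between neighbors $i$ and $j$. Insert an agent $k$
with $?$ between them, leaving their local information unchanged. The same
events form a run of $P$ on the new network, in which $k$ stays in its
initial state. This state occurs with both bits, so $k$ never believes the
value of $f$, nor the content of a message from $i$. The message from $i$
to $k$ is thus needed in $i$'s initial state but is not sent, a
contradiction.
\end{proof}

The proof of Theorem~\ref{thm:prune} uses only the fact that no single
pair can be deleted from $S$. If $\N$ is finite, then only finitely many
views can occur, and $S$ can be found by deleting pairs one at a time. In
general, no effective construction is possible.

\begin{proposition}\label{pro:halt}
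There are a decidable set $\N$ of two-agent networks with identifiers and
a computable $f$ such that a computable protocol computes $f$ with one
message, but no implementation for $(\N,f)$ is computable.
\end{proposition}

\begin{proof}
The first agent has input $(\mathit{first},M,x)$, where $M$ is a Turing
machine and $x$ is a bit. The second has input either $(\mathit{bit},x)$,
or $(\mathit{steps},t)$, where $M$ halts in exactly $t$ steps. Let $f$ be
$x$; it suffices for the first agent to send one message. In an
implementation the second agent never sends. If $M$ does not halt, then
the second agent knows $x$, so the first agent's message is not needed. If
$M$ halts and the first agent does not send initially, then a second agent
with input $(\mathit{steps},t)$ never learns $x$, so the message is needed
after all. Hence an implementation sends in the first agent's initial
state iff $M$ halts.
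\end{proof}

\section{Case study: leader election in general networks}\label{sec:election}

The algorithm of Gallager, Humblet, and Spira [1983] is not monotone: how
its fragments combine depends on the order in which messages arrive. In
Appendix~\ref{app:bi} we give a monotone variant with the same order of
message complexity. With Theorem~\ref{thm:transfer}, it yields the
following.

\begin{theorem}\label{thm:bi}
If $\N$ has identifiers and consists of bidirectional networks, then for
every $f$ there is an implementation $P$ for $(\N,f)$ such that, for every
$N\in\N$ with $n$ agents,
\[ \cost(P,N)\le 2|E(N)|+7n(1+\log_2 n). \]
\end{theorem}

For leader election, we take the inputs to be distinct positive integers
and $f$ to be the largest input. In two natural contexts, insisting on
$\Pg$ then costs at most a constant factor.

\begin{theorem}\label{thm:lower}
The following hold for leader election.
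\begin{itemize}
\item[(a)] Let $\N$ consist of all bidirectional networks. For
$2n\le m\le n(n-1)$, consider the worst-case cost over networks with at
most $n$ agents and at most $m$ links. This is $O(m+n\log n)$ for some
implementation, and $\Omega(m+n\log n)$ for every unrestricted protocol
that computes $f$.
\item[(b)] Let $\N$ consist of all networks in which every indegree and
outdegree is at most 2. The worst-case cost over networks with at most $n$
agents is at most $2n(n+1)$ for some implementation, and at least
$\lfloor n/5\rfloor^2$ for every unrestricted protocol that computes $f$.
\end{itemize}
\end{theorem}

The lower bound in (a) is classical. The one in (b) relies on the feature
of HP's model that agents are not told how many incoming links they have.
The proof is in Appendix~\ref{app:lower}.

HP suggest that counterfactual reasoning is connected with message
optimality. Theorem~\ref{thm:lower} gives a precise form of this
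connection, though only for the best implementation: their LCR$'$ sends a
quadratic number of messages on some rings. Some questions remain. We do
not know whether Theorem~\ref{thm:transfer} holds for all unrestricted
protocols, as it does on unidirectional rings, or whether
Theorem~\ref{thm:exist} is tight for dense directed networks. We do not
know whether the implementations in Theorem~\ref{thm:lower} can be chosen
to be computable. And Lemma~\ref{lem:delay} requires that a message can be
overtaken by any number of others, so FIFO and synchronous systems would
need a different argument.

\appendix

\section{Proof of Theorem~\ref{thm:bi}}\label{app:bi}

By Theorem~\ref{thm:transfer}, it suffices to give a monotone protocol
with which some agent determines $N$, using at most
$|E(N)|+7n(1+\log_2n)$ messages.

\subsection{The hierarchy of fragments}

An \emph{edge} is a pair of opposite links. Fix a total order on local
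information, and order the edges lexicographically by their smaller and
larger ends. We call earlier edges \emph{lighter}.

We use the partitions $\Part_0,\ldots,\Part_L$ of the agents given by
Bor\r{u}vka's algorithm. Their members are called \emph{fragments}, and
each fragment has a \emph{root}. In $\Part_0$, each agent is a fragment
and is its own root. If $\Part_k$ has more than one fragment, then each
$A\in\Part_k$ \emph{chooses} the lightest edge $e(A)$ that leaves it, and
$\Part_{k+1}$ is obtained by merging along the chosen edges. As we follow
the choices from fragment to fragment, the edges get strictly lighter
until we reach one that is chosen from both sides. Each fragment of
$\Part_{k+1}$ arises from exactly one such edge, its \emph{core}, and its
root is the larger end of the core. The edges chosen at levels below $k$
form a spanning tree of each fragment of $\Part_k$. These fragments have
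at least $2^k$ agents, so the last level $L$ is at most $\log_2n$.

The obstacle to a monotone protocol is that an agent cannot conclude from
silence that no further fragment has chosen an edge leading to it. So a
root cannot simply wait for reports from its whole tree. The following
lemma, whose idea is implicit in [Gallager, Humblet, and Spira 1983],
shows that it need not.

\begin{lemma}\label{lem:path}
If an edge $e$ leaves $A\in\Part_k$ at agent $z\in A$, then $z$ is joined
to the root of $A$ by a path in $A$ whose edges are all lighter than $e$.
\end{lemma}

\begin{proof}
We proceed by induction on $k$; the case $k=0$ is trivial. Let
$A\in\Part_{k+1}$, and let $B_0\in\Part_k$ contain $z$. Let $B_{t+1}$ be
the fragment to which $e(B_t)$ leads. Since $e$ leaves $B_0$ and $e(B_0)$
lies inside $A$, the edge $e(B_0)$ is lighter than $e$, and hence so is
every $e(B_t)$. Now $e(B_t)$ leaves both $B_t$ and $B_{t+1}$. By the
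induction hypothesis, its ends are joined to the roots of these two
fragments by edges lighter than $e$. Likewise, $z$ is joined to the root
of $B_0$. Concatenating these paths, we reach both ends of the core of
$A$.
\end{proof}

\subsection{The protocol}

Initially, each agent sends to each neighbor its local information and its
name for that neighbor. An agent that has received such a message from
every neighbor has the descriptions of all its links. Every other rule has
these messages among its premises.

Say that agent $i$ \emph{has root $c$ at level $k$} if one of the
following holds:
\begin{itemize}
\item $k=0$ and $c=i$;
\item $k>0$, $c=i$, and $i$ has both sent and received
$\mathit{join}(k-1)$ over an edge of which it is the larger end;
\item $i$ has received $\mathit{root}(k,c)$.
\end{itemize}
Here ``has sent'' abbreviates the premises of a rule that sends the
message. The rules for level $k$ are as follows.

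\begin{enumerate}
\item If $i$ has root $c$ at level $k$, and has sent or received
$\mathit{join}(k')$ over an edge for some $k'<k$, then it sends
$\mathit{root}(k,c)$ over that edge.

\item If $c$ has root $c$ at level $k$, then it starts a \emph{token}. The
token carries $k$, $c$, and the entire history of the search described
next, including the links of the agents visited. An agent handles the
token only once it has a root at level $k$.

The search grows a tree on a set $X$ of agents, starting at $c$ with
$X=\{c\}$. When the search is at $x\in X$, let $\{x,y\}$ be the lightest
edge at $x$ with $y\notin X$. If there is none, then $x$ is
\emph{finished}. Otherwise the token moves to $y$. If $y$ has root $c$ at
level $k$, then $y$ joins $X$ as a child of $x$, and the search continues
at $y$. If $y$ has a root other than $c$ at level $k$, then the token
returns to $x$, the edge is \emph{marked}, and $x$ is finished. When $x$
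is finished, the search resumes at its parent. It ends when $c$ is
finished.

\item If the search ends with some edge marked, then the token goes down
the search tree to the end in $X$ of the lightest marked edge. That agent
sends $\mathit{join}(k)$ over the edge. If no edge is marked, then $c$
outputs the value of $f$ on the network formed by the links of the agents
in $X$.
\end{enumerate}

Each rule requires only that certain messages have been received, so the
protocol is monotone. Different moves of a token are different messages,
since the token carries its history.

\begin{lemma}
For $k\le L$, every agent has exactly one root at level $k$, namely the
root of its fragment in $\Part_k$. For $k<L$, the $\mathit{join}(k)$
messages are exactly those sent out of each $A\in\Part_k$ over $e(A)$, and
there is no output at level $k$. At level $L$ there is no $\mathit{join}$
message, and the output is $f(N)$.
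\end{lemma}

\begin{proof}
We proceed by induction on $k$. By the induction hypothesis, the agents
that become their own roots at level $k$ by one of the first two clauses
are exactly the roots of $\Part_k$. The edges used by rule 1 are exactly
those of the spanning trees of the fragments. This gives the first claim.

So there is one token for each $A\in\Part_k$, and it is never held up
forever. Its set $X$ stays within $A$, and every marked edge leaves $A$.
When $x$ finishes, each edge at $x$ that is lighter than the edge marked
at $x$ leads into $X$. If no edge is marked at $x$, then all its edges
lead into $X$.

Suppose that $k<L$. No marked edge is lighter than $e(A)$. So, when the
search ends, every edge lighter than $e(A)$ with one end in $X$ has both
ends in $X$. By Lemma~\ref{lem:path}, $X$ contains the end $z$ of $e(A)$
that lies in $A$. The other end is not in $X$, so some edge is marked at
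$z$, and this edge is no heavier than $e(A)$. It must be $e(A)$, which is
therefore the lightest marked edge.

If $k=L$, then no edge leaves $A$, so none is marked. Hence $X$ contains
all the agents, and the output is $f(N)$.
\end{proof}

Since no $\mathit{join}(L)$ message is sent, nothing happens above level
$L$. The initial exchange takes $|E(N)|$ messages. At each level, rule 1
sends at most $2(n-1)$ messages. In a fragment $A$, the search uses at
most $2(|A|-1)$ messages on tree edges and $2|A|$ on marked edges, and
rule 3 uses at most $|A|$. So each of the $L+1\le1+\log_2n$ levels takes
at most $7n$ messages. This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bounds follow from Theorems~\ref{thm:bi} and~\ref{thm:exist}.
Let $Q$ be an unrestricted protocol that computes $f$.

\subsection{The argument for bidirectional networks}

Every edge carries a message in every run of $Q$. Otherwise we could
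insert an agent with a larger input in the middle of an unused edge, and
delay its messages for as long as we like, so no agent would ever know the
largest input. This gives the bound $\Omega(m)$. Burns [1980] proved that
every deterministic asynchronous protocol that elects the largest
identifier in bidirectional rings of unknown size sends $\Omega(n\log n)$
messages on some ring of size at most $n$. Such a ring has at most
$2n\le m$ links.

\subsection{The argument for directed networks}

Let $k=\lfloor n/5\rfloor\ge1$. We may assume that $Q$ has finite cost on
every network in $\N$ with at most $5k$ agents. We build a network in $k$
stages, forcing $k$ messages in each.

At stage $t$, where $1\le t\le k$, we have a directed ring and a path
leaving it,
\[
v_1\to v_2\to\cdots\to v_{4k}\to v_1,
\qquad v_{4k}\to u_1\to\cdots\to u_t .
\]
Each $u_s$ has two outgoing links, named 1 and 2. To \emph{close} link 1
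of $u_s$ is to attach it to $v_s$, and to close link 2 is to attach it to
$v_{2k+s}$. For $s<t$, one link of $u_s$ is closed and the other leads to
$u_{s+1}$. Both links of $u_t$ are \emph{loose}: we have not yet decided
where they lead.

An \emph{execution} is a finite sequence of rounds in which nothing is
delivered over a loose link. It remains a prefix of a run however the
loose links are attached, even through new agents, provided that we
withhold the new agents' messages. An execution is \emph{quiet} if nobody
is about to send and all the messages in transit are on loose links. Every
execution can be extended to a quiet one, because closing the loose links
gives a network on which $Q$ has finite cost.

Suppose that at stage $t$ we have a quiet execution $\alpha$ with at least
$(t-1)k$ messages; for $t=1$, any quiet execution will do. For $b=1,2$,
close link $b$ of $u_t$, leave the other link loose, and extend $\alpha$
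to a quiet execution $\alpha_b$. We claim that one of these two extensions
sends at least $k$ messages.

Suppose not. The only outgoing link of a ring agent other than $v_{4k}$ is
its ring link. So only $v_t,\ldots,v_{t+k-1}$ can change state in the
first extension, and only $v_{2k+t},\ldots,v_{3k+t-1}$ in the second.
These two sets are disjoint, and neither contains $v_{4k}$ or $u_t$. We
can therefore close both links, and perform $\alpha$, then the first
extension, and then the second. At that point no message is in transit and
nobody is about to send, so the states reached are the final states of a
run of $Q$. Each agent's final state is its state at the end of $\alpha_1$
or at the end of $\alpha_2$. But $\alpha_b$ is also a prefix of a run on
the network in which the remaining loose link reaches its place on the
ring through a new agent, whose input is larger than all the others. This
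network is in $\N$. So no agent ever knows the largest input, a
contradiction.

Keep an extension that sends at least $k$ messages. If $t<k$, attach the
remaining loose link to a new agent $u_{t+1}$, and extend to a quiet
execution; this begins stage $t+1$. If $t=k$, close the remaining link.
The result is a network in $\N$ with $5k$ agents, on which some run of $Q$
has at least $k^2$ messages. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Afek, Y. and E. Gafni (1994). Distributed algorithms for
unidirectional networks. \emph{SIAM Journal on Computing 23}(6),
1152--1178.
\item Ameloot, T. J., F. Neven, and J. Van den Bussche (2013). Relational
transducers for declarative networking. \emph{Journal of the ACM 60}(2).
arXiv:1012.2858.
\item Burns, J. E. (1980). A formal model for message passing systems.
Technical Report 91, Computer Science Department, Indiana University.
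\item Chandy, K. M. and J. Misra (1986). How processes learn.
\emph{Distributed Computing 1}(1), 40--52.
\item Chang, E. and R. Roberts (1979). An improved algorithm for
decentralized extrema-finding in circular configurations of processes.
\emph{Communications of the ACM 22}(5), 281--283.
\item Chv\'atal, V. (1973). On the computational complexity of finding a
kernel. Report CRM-300, Universit\'e de Montr\'eal.
\item Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1995).
\emph{Reasoning about Knowledge}. MIT Press.
\item Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1997).
Knowledge-based programs. \emph{Distributed Computing 10}(4), 199--225.
\item Gallager, R. G., P. A. Humblet, and P. M. Spira (1983). A
distributed algorithm for minimum-weight spanning trees. \emph{ACM Trans.\
on Programming Languages and Systems 5}(1), 66--77.
\item Halpern, J. Y. and Y. Moses (2004). Using counterfactuals in
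knowledge-based programming. \emph{Distributed Computing 17}(2), 91--106.
\item Halpern, J. Y. and S. Petride (2007). A knowledge-based analysis of
global function computation. arXiv:0707.3435. A journal version appeared
in \emph{Distributed Computing} in 2010.
\item Kahn, G. (1974). The semantics of a simple language for parallel
programming. In \emph{Proc.\ IFIP Congress 74}, pp.\ 471--475.
\item Le Lann, G. (1977). Distributed systems---towards a formal approach.
In \emph{Proc.\ IFIP Congress 77}, pp.\ 155--160.
\item Peterson, G. L. (1982). An $O(n\log n)$ unidirectional algorithm for
the circular extrema problem. \emph{ACM Trans.\ on Programming Languages
and Systems 4}(4), 758--762.
\end{list}

\end{document}
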